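# Long Steps in a Two-Resolvent Halpern Algorithm and the Destabilizing Effect of Mann Averaging

Claude

*Autonomous unpublished manuscript*

Hong and Huang's algorithm for the two-operator split common fixed point problem can be run with two resolvents $J_\alpha$, $J_\beta$ of a single maximal monotone operator. We ask how large its step size $\gamma$ may then be if convergence is to hold for every operator with a zero. Put $\rho=\alpha/\beta$. If the Mann averaging is omitted, or if $\rho\le1$ and all of their averaging weights are allowed, the exact range is $0<\gamma\le1+\sqrt{1+\rho^2}$, and for subdifferentials the threshold is $2+\rho$. If $\rho\ge1$ and the averaging weight is a constant $b\in(0,1/2]$, the threshold is $\min\{\rho,\sqrt{\rho/b}\}$ up to absolute constant factors. For large $\rho$, averaging can thus turn a convergent method into an exponentially divergent one, even for convex minimization in finite dimension.

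## 1. Introduction

Let $\mathscr H$ be a real Hilbert space and $M$ a maximal monotone operator on $\mathscr H$ whose zero set $\Omega=M^{-1}0$ is nonempty. We write $J_\alpha=(I+\alpha M)^{-1}$ for its resolvents and $P_\Omega$ for the metric projection onto $\Omega$.

The proximal point algorithm of Martinet [1] and Rockafellar [2] approximates a point of $\Omega$ by iterating resolvents. Eckstein and Bertsekas [3] proved weak convergence of its relaxed form, with steps $x\mapsto x-\gamma(I-J_\beta)x$, when the factors $\gamma$ stay in a compact subset of $(0,2)$. Strong convergence is usually obtained by adding Halpern's anchor [4].

Resolvents also enter the split common fixed point problem of Censor and Segal [5], which asks for $x\in\mathrm{Fix}(S)$ with $Ax\in\mathrm{Fix}(T)$. Hong and Huang [6] gave an anchored algorithm for firmly nonexpansive $S$ and $T$. In their Corollary 10 they take $A=I$, $S=J_\alpha$ and $T=J_\beta$, and obtain

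$$\begin{aligned}y_n&=x_n-\gamma(I-J_\beta)x_n,\\ x_{n+1}&=a_nu+(1-a_n)\,[\,b_nx_n+(1-b_n)J_\alpha y_n\,].\end{aligned}\tag{1}$$

They prove that $x_n\to P_\Omega u$ if $0<\gamma<1$ and the sequences $\{a_n\},\{b_n\}\subset(0,1]$ satisfy

(i) $a_n\to0$ and $\sum a_n=\infty$;

(ii) $\liminf b_n(1-b_n)>0$.

We allow both sequences to take values in $[0,1]$. The proof in [6] does not use the special feature of (1), namely that both resolvents belong to the *same* operator. Our question is how much larger $\gamma$ may be because of this feature.

For unrelated resolvents, the composition rule of Giselsson and Moursi [7, Theorem 4.2] shows that the bracket in (1), with weight $b$, is an averaged mapping of $x_n$ when $\gamma<2+2b$. This bound stays below $4$, and it gives only $\gamma\le2$ when all weights are allowed. The value $2$ is then optimal, as $S=I$, $T=0$ shows. Sharp relaxation conditions for Douglas–Rachford splitting with two resolvent parameters, again for unrelated operators, appear in [8].

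The idea that short steps can pay for a long one comes from the work of Grimmer [9] and of Altschuler and Parrilo [10] on gradient descent. Wang et al. [11] carried it over to the relaxed proximal point algorithm, for convex minimization with a single proximal parameter. We know of no such result for the scheme (1).

Fix $\rho=\alpha/\beta$. Call $\gamma>0$ *admissible* for a class of weight sequences $\{b_n\}$ if $x_n\to P_\Omega u$ for all $\mathscr H$, $M$, $u$, $x_1$, all $\{a_n\}$ satisfying (i), and all weights in the class. Our main results are the following.

**(A)** Let $b_n\equiv0$, or let $\rho\le1$ and allow all weights satisfying (ii). Then $\gamma$ is admissible if and only if $\gamma\le1+\sqrt{1+\rho^2}$. If $M$ is restricted to subdifferentials, every $\gamma<2+\rho$ is admissible and no $\gamma>2+\rho$ is.

**(B)** Let $\rho\ge1$ and $b_n\equiv b\in(0,1/2]$, and put $\Gamma=\min\{\rho,\sqrt{\rho/b}\}$. Every $\gamma\le\Gamma/2$ is admissible. No $\gamma>32\Gamma$ is admissible, even for subdifferentials in finite dimension.

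For $\alpha=\beta$, the range $(0,1)$ of [6] therefore becomes exactly $(0,1+\sqrt2\,]$. For large $\rho$, the weight $b_n=1/2$ used in the experiments of [6] lowers the threshold from order $\rho$ to order $\sqrt\rho$. This reverses the usual effect of averaging, seen in the bound $2+2b$.

The iteration mapping need not be quasi-nonexpansive in these ranges (Example 9), so the distance to a solution cannot serve as a Lyapunov function. We follow instead a probability measure on the graph of $M$ whose barycenter tracks $x_n$.

We do not find the best constants in (B), and we leave aside the single value $\gamma=2+\rho$ for subdifferentials. For one fixed weight and small $\rho$, the known bound $2+2b$ may exceed the threshold in (A), which has to serve all weights at once. Finally, when $\alpha=\beta$, $M=\partial f$ and $a_n=b_n=0$, scheme (1) is gradient descent on a Moreau envelope with periodic steps. That case belongs to the setting of [9], and we claim no novelty for it.

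## 2. Preliminaries

Below, $f$ always denotes a proper lower semicontinuous convex function. We use the following standard facts [12].

**Lemma 1.** (a) *If $x_n\rightharpoonup z$ and $x_n-J_1x_n\to0$, then $z\in\Omega$.*

(b) *If $P_\Omega u=0$, then $\langle u,z\rangle\le0$ for all $z\in\Omega$.*

The next lemma is a variant of those of Xu [13], Maingé [14], and He and Yang [15].

**Lemma 2.** *Let $s_n,d_n,\pi_n\ge0$ and $t_n\in[0,1]$, with $t_n\to0$, $\sum t_n=\infty$ and $\sum\pi_n<\infty$. Let $\{h_n\}$ be bounded, and suppose that for large $n$*

$$s_{n+1}\le(1-t_n)s_n+t_nh_n-d_n+\pi_n.$$

*If $\limsup h_{n_i}\le0$ along every subsequence with $d_{n_i}\to0$, then $s_n\to0$.*

*Proof.* Fix $\varepsilon>0$. For large $n$ with $h_n>\varepsilon$, the numbers $d_n$ are bounded away from $0$. Hence $t_nh_n-d_n\le t_n\varepsilon$ for all large $n$, and so $(s_{n+1}-\varepsilon)^+\le(1-t_n)(s_n-\varepsilon)^++\pi_n$. It follows that $\limsup s_n\le\varepsilon$. □

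For a finitely supported probability measure $\nu$ on the graph $\{(q,w):w\in Mq\}$, define

$$\begin{gathered}\xi=\int q\,d\nu,\qquad\omega=\int w\,d\nu,\qquad F=\int\langle q,w\rangle\,d\nu,\\ \varepsilon=F-\langle\xi,\omega\rangle,\qquad E=\int\|q+\rho w\|^2d\nu.\end{gathered}\tag{2}$$

Part (b) below is an instance of the transportation formula of Burachik, Sagastizábal, and Svaiter [16].

**Lemma 3.** *Suppose that $0\in M0$. For $x\in\mathscr H$, put $z=J_1x$, $v=x-z$ and $e=x-\xi$. Then*

(a) *$F\ge0$, $\varepsilon\ge0$, and $E\ge\|\xi\|^2+\rho^2\|\omega\|^2+2\rho\varepsilon+2\rho F$;*

(b) *$F\ge\langle v-e,v\rangle+\langle z,\omega\rangle$ and $\varepsilon\ge\langle v-e,v-\omega\rangle$;*

(c) *if $M=\partial f$, then $F\ge\langle v-e,v\rangle$.*

*Proof.* (a) Monotonicity gives $F\ge0$ and $2\varepsilon=\iint\langle q-q',w-w'\rangle\,d\nu\,d\nu\ge0$. Since $\|q+\rho w\|^2=\|q-\rho w\|^2+4\rho\langle q,w\rangle$, Jensen's inequality yields $E\ge\|\xi-\rho\omega\|^2+4\rho F$. Now expand the square.

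(b) We have $v\in Mz$ and $\xi-z=v-e$. Integrating $\langle q-z,w-v\rangle\ge0$ gives the first inequality. Subtracting $\langle\xi,\omega\rangle$ gives the second.

(c) Since $\langle q,w\rangle\ge f(q)-f(0)$ and $f(z)\ge f(0)$, we have $F\ge f(\xi)-f(0)\ge f(\xi)-f(z)\ge\langle v,\xi-z\rangle$. □

## 3. Main Theorems

Replacing $M$ by $\beta M$, we assume from now on that $\beta=1$ and $\alpha=\rho$.

**Theorem 4.** *Let $b_n\le b<1$ for all large $n$. Let $\sigma>0$ satisfy $\kappa:=b(\sigma-1)^+/2<1$, and put*

$$\Theta=\sigma(2\rho-\sigma)-\gamma(\gamma-2)-\frac{\kappa}{1-\kappa}(\gamma+\sigma)^2.\tag{3}$$

*Assume either that $\Theta\ge0$, or that $M=\partial f$ and $\Theta>-2\rho$.*

(a) *If* (i) *holds, then $\{x_n\}$ converges strongly to $P_\Omega u$.*

(b) *If $a_n\equiv0$, then $\{x_n\}$ converges weakly to a point of $\Omega$.*

*Proof.* After deleting finitely many terms, we may assume that $a_n<1$ and $b_n\le b$ for all $n$. Take $p=P_\Omega u$ in case (a) and any $p\in\Omega$ in case (b), and translate so that $p=0$. Put

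$$z_n=J_1x_n,\quad v_n=x_n-z_n,\quad q_n=J_\rho y_n,\quad w_n=(y_n-q_n)/\rho.$$

Then $w_n\in Mq_n$ and $\langle z_n,v_n\rangle\ge0$. In particular, $\|z_n\|,\|v_n\|\le\|x_n\|$. The letter $K$ denotes constants independent of $n$.

*Step 1: the measures.* With $\delta$ denoting a point mass, define $\nu_1=\delta_{(0,0)}$ and

$$\nu_n'=b_n\nu_n+(1-b_n)\delta_{(q_n,w_n)},\qquad\nu_{n+1}=a_n\delta_{(0,0)}+(1-a_n)\nu_n'.$$

The quantities (2) carry the same indices and primes as their measures. By (1), the vector $e_n=x_n-\xi_n$ equals $\theta_nu+\pi_nx_1$, where $\theta_1=0$, $\pi_1=1$, and

$$\theta_{n+1}=a_n+(1-a_n)b_n\theta_n,\qquad\pi_{n+1}=(1-a_n)b_n\pi_n.$$

Thus $0\le\theta_n<1$, $\theta_n\to0$ and $\sum\pi_n<\infty$. Set

$$\begin{gathered}B=2\rho(\sigma-1)^+,\qquad L_n=E_n+B\varepsilon_n,\qquad\Lambda_{n+1}=(1-a_n)(E_n'+B\varepsilon_n'),\\ R_n=\|e_n\|\,(\|v_n\|+\|\omega_n\|+\|e_n\|).\end{gathered}$$

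Direct computation gives $E_{n+1}=(1-a_n)E_n'$ and $\varepsilon_{n+1}=a_nF_{n+1}+(1-a_n)^2\varepsilon_n'$. Hence, for $n\ge2$,

$$E_n\le\Lambda_n,\qquad L_n\le\Lambda_n+Ba_{n-1}F_n.\tag{4}$$

We also have

$$E_n'=b_nE_n+(1-b_n)\|y_n\|^2,\qquad\varepsilon_n'=b_n\varepsilon_n+b_n(1-b_n)\langle q_n-\xi_n,w_n-\omega_n\rangle.$$

Now $4\rho\langle q_n-\xi_n,w_n-\omega_n\rangle\le\|y_n-\xi_n-\rho\omega_n\|^2=\|e_n-\gamma v_n-\rho\omega_n\|^2$, and $Bb/(4\rho)=\kappa$. Therefore

$$E_n'+B\varepsilon_n'\le b_nL_n+(1-b_n)\left[\|y_n\|^2+\kappa\|\gamma v_n+\rho\omega_n\|^2+KR_n\right].\tag{5}$$

*Step 2: the descent inequality.* We drop the index $n$ for a moment. Since $\langle z,v\rangle\ge0$,

$$\|y\|^2\le\|x\|^2+\gamma(\gamma-2)\|v\|^2\le\|\xi\|^2+2\langle e,x\rangle+\gamma(\gamma-2)\|v\|^2.$$

Since $2\rho+B\ge2\rho\sigma$ and $\varepsilon\ge0$, Lemma 3(a) and (b) give

$$\begin{aligned}L&\ge\|\xi\|^2+\rho^2\|\omega\|^2+2\rho\sigma\langle v,v-\omega\rangle+2\rho F-KR\\&=\|\xi\|^2+\|\rho\omega-\sigma v\|^2+\sigma(2\rho-\sigma)\|v\|^2+2\rho F-KR.\end{aligned}$$

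With $\tau=\sigma+\kappa(\gamma+\sigma)/(1-\kappa)>0$, completing the square gives

$$\|\rho\omega-\sigma v\|^2-\kappa\|\gamma v+\rho\omega\|^2=(1-\kappa)\|\rho\omega-\tau v\|^2-\frac{\kappa(\gamma+\sigma)^2}{1-\kappa}\|v\|^2.$$

Consequently, the bracket in (5) is at most

$$L+2\langle e,x\rangle+KR-(1-\kappa)\|\rho\omega-\tau v\|^2-2\rho F-\Theta\|v\|^2.$$

Put $c=\rho+\min\{\Theta,0\}/2>0$. Then $2\rho F+\Theta\|v\|^2\ge2cF-KR$. This is trivial if $\Theta\ge0$, and otherwise it follows from Lemma 3(c). For large $n$ we have $Ba_{n-1}\le(1-b)c$. So (4) and (5) yield

$$\Lambda_{n+1}\le(1-a_n)\left\{\Lambda_n+(1-b_n)\left[2\langle e_n,x_n\rangle+KR_n-D_n\right]\right\},$$

where

$$D_n=cF_n+(1-\kappa)\|\rho\omega_n-\tau v_n\|^2\ge0.$$

Note that $1-\theta_{n+1}=(1-a_n)(1-b_n\theta_n)$. Define

$$s_n=\frac{\Lambda_n}{1-\theta_n},\qquad\lambda_n=\frac{1-b_n}{1-b_n\theta_n}\in[1-b,1],\qquad t_n=\lambda_n\theta_n.$$

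For large $n$ we then have

$$s_{n+1}\le(1-t_n)s_n+\lambda_n\left[2\langle e_n,x_n\rangle+KR_n-D_n\right].\tag{6}$$

*Step 3: boundedness and residuals.* By Lemma 3(a) and (4), $\|\xi_n\|^2+\rho^2\|\omega_n\|^2\le s_n$. Hence

$$2\langle e_n,x_n\rangle+KR_n\le K(\theta_n+\pi_n)(1+\sqrt{s_n})\le(\theta_n+\pi_n)S_n,$$

where $S_n=\max\{s_n,K_1\}$ and $K_1$ is a sufficiently large constant. Inequality (6) gives $S_{n+1}\le(1+\pi_n)S_n$. Thus $\{s_n\}$, $\{x_n\}$ and $\{\omega_n\}$ are bounded.

Next, $\rho\langle z_n,\omega_n\rangle\ge\langle z_n,\rho\omega_n-\tau v_n\rangle$, so Lemma 3(b) implies

$$\|v_n\|^2\le F_n+\|x_n\|\left(\|e_n\|+\rho^{-1}\|\rho\omega_n-\tau v_n\|\right).$$

Since $e_n\to0$, we conclude that

$$D_{n_i}\to0\quad\Longrightarrow\quad v_{n_i}\to0\ \text{ and }\ \omega_{n_i}\to0.\tag{7}$$

*Step 4: proof of* (a). By boundedness, (6) becomes

$$s_{n+1}\le(1-t_n)s_n+t_nh_n-(1-b)D_n+K\pi_n,\tag{8}$$

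with $h_n=2\langle u,x_n\rangle+K(\|v_n\|+\|\omega_n\|+\|e_n\|)$. Here $t_n\to0$, and $\sum t_n=\infty$ because $t_n\ge(1-b)a_{n-1}$. If $D_{n_i}\to0$, then (7) and Lemma 1 give $\limsup h_{n_i}\le0$. Lemma 2 shows that $s_n\to0$. Hence $x_n=\xi_n+e_n\to0$.

*Step 5: proof of* (b). Now $t_n=0$ and $s_n=L_n$. By (8), $\{L_n\}$ converges and $D_n\to0$. By (7), the sequences $v_n$, $\omega_n$, $F_n$ and $\varepsilon_n$ tend to zero. So $\{E_n\}$ converges, and every weak cluster point of $\{x_n\}$ lies in $\Omega$.

Undo the translation. Then $E_n=\sum_{j<n}c_{n,j}\|y_j-p\|^2$, where the weights $c_{n,j}$ and the vector $\omega_n$ do not depend on $p$, and

$$\sum_jc_{n,j}=1-\pi_n,\qquad\sum_jc_{n,j}y_j=x_n-\pi_nx_1+\rho\omega_n.$$

Subtracting the expressions for two points $p,p'\in\Omega$, we see that $\langle x_n,p-p'\rangle$ converges. Any two weak cluster points therefore coincide. □

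The first obstructions to convergence occur in dimensions two and one.

**Theorem 5.** *Let $u=0$ and $b_n\equiv b\in[0,1)$.*

(a) *If $\gamma>1+\sqrt{1+\rho^2}$ and $b$ is sufficiently small, there is a linear monotone operator on $\mathbb R^2$ with $\Omega=\{0\}$ such that $\|x_n\|\to\infty$ whenever $x_1\ne0$, $a_n<1$ and $a_n\to0$.*

(b) *If $\gamma>\rho+2/(1-b)$ and $M=\partial|\cdot|$ on $\mathbb R$, then $\{x_n\}$ diverges for some $x_1$ and some positive $\{a_n\}$ satisfying* (i).

*Proof.* (a) Identify $\mathbb R^2$ with $\mathbb C$ and let $Mz=itz$, where $t>0$. Then $J_\rho y_n=Gx_n$, where

$$G=\frac{1+(1-\gamma)it}{(1+it)(1+i\rho t)}.$$

We have $|G|>1$ exactly when $(\gamma-1)^2>1+\rho^2+\rho^2t^2$, which holds for small $t$. Then $|b+(1-b)G|>1$ for small $b$, and $x_{n+1}=(1-a_n)(b+(1-b)G)x_n$.

(b) Put $c=(1-b)(\gamma-\rho)/2>1$. If $1\le|x_n|\le\gamma-\rho$, then $x_{n+1}=(1-a_n)(x_n-2c\operatorname{sgn}x_n)$. For a large integer $N$ and $a_n=1/(n+N+1)$, the sequence

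$$x_n=(-1)^nc\left(1-\frac1{2(n+N)}\right)$$

stays in this range and solves the recursion. □

The next obstruction is caused by the averaging itself. An average of two resolvent values can lie just inside a steep wall of $f$, although neither value does. The long step then throws it far away, in a direction in which $f$ is flat and $J_\rho$ contracts little. We build $f$ from affine pieces, as in convex interpolation [17].

**Theorem 6.** *Let $u=0$, $b_n\equiv b\in(0,1/2]$ and $0\le a_n\le1/2$. Suppose that*

$$b\gamma^2\ge1000\max\{\rho,\gamma\}.\tag{9}$$

*Then there are $d\in\mathbb N$, a function $f$ on $\mathbb R^d$ with unique minimizer $0$, and a point $x_1$ such that the iterates* (1) *for $M=\partial f$ satisfy $\|x_n\|\ge2^{n-3}$ for all $n$.*

*Proof.* Put $m=\max\{\rho,\gamma\}$, $\eta=(1+\rho/m)/\gamma$ and $\zeta=(m+1)\eta$. By (9), $\gamma\ge2000$, and

$$\eta\le10^{-3},\qquad\zeta\ge1,\qquad\zeta\eta\le5m/\gamma^2\le b/200.\tag{10}$$

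*Step 1: an orbit in $\ell^2$.* Let $g_0,g_1,\dots$ be orthogonal vectors with $\|g_j\|=2^j$. Write $[z]_j$ for the coefficient of $g_j$ in $z$. Put $r_n=\zeta g_n+g_{n-1}/48$ and $x_1=g_0/2$, and define

$$\begin{gathered}z_n=\frac{mx_n+r_n}{m+1},\qquad v_n=x_n-z_n=\frac{z_n-r_n}m,\qquad q_n=\frac{x_n-\gamma v_n}{1+\rho/m},\\ x_{n+1}=(1-a_n)[bx_n+(1-b)q_n].\end{gathered}\tag{11}$$

Then $q_n=cx_n+r_n/\zeta$, where $c=(1-\gamma/(m+1))/(1+\rho/m)\in[0,1]$. By induction, $x_n$ involves only $g_0,\dots,g_{n-1}$, while $z_n$ and $q_n$ involve only $g_0,\dots,g_n$. All their coefficients lie in $[0,2]$, and

$$[q_n]_n=1,\quad[z_n]_n=\eta,\quad\tfrac14\le[x_n]_{n-1}\le1-b,\quad\tfrac15\le[z_n]_{n-1}\le1-b.\tag{12}$$

*Step 2: the interpolation inequalities.* Let

$$\Phi_n(z)=\tfrac12\|z-z_n\|^2+\langle r_n,z-z_n\rangle.$$

Let $z$ be $0$, any $q_j$, or any $z_j$ with $j\ne n$. Let $k$ be the largest index of a vector $g_i$ occurring in $z$ or $z_n$. We claim that

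$$\Phi_n(z)\ge4^kb/4800.\tag{13}$$

Put $\Delta=[z]_{n-1}-[z_n]_{n-1}$. Since $[z]_n\ge0$, (10) and (12) give

$$\langle r_n,z-z_n\rangle\ge4^{n-1}(\Delta/48-b/50).$$

*Case I: $z=q_{n-1}$.* Here $k=n$ and $\Delta\ge b$, so $\Phi_n(z)\ge4^{n-1}(b/48-b/50)$. This is (13).

*Case II: $z=0$, or $z=q_j$ with $j\le n-2$, or $z=z_j$ with $j\le n-1$.* Here $k=n$ and $\Delta\le\eta-1/5\le-1/6$. Also $\|z-z_n\|^2\ge4^{n-1}\Delta^2$. Since $\Delta^2/2+\Delta/48\ge1/96\ge b/48$, the bound of Case I holds again.

*Case III: $z=q_j$ or $z=z_{j+1}$, with $j\ge n$.* Here $k\le j+1$, $\Delta\ge-1$, and $[z]_j-[z_n]_j\ge1/6$. Hence

$$\Phi_n(z)\ge\frac{4^j}{72}-4^{n-1}\left(\frac1{48}+\frac1{100}\right)\ge\frac{4^j}{200},$$

which implies (13).

*Step 3: passage to $\mathbb R^d$.* Let $\Pi$ be the linear map that sends $g_j$ to $2^j$ times the standard basis vector of $\mathbb R^d$ with index $j\bmod d$. Suppose that two vectors involve only $g_0,\dots,g_k$ and have coefficients bounded by $C=\max\{2,\zeta\}$. Then $\Pi$ changes their inner product by at most

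$$2C^2\sum_{i\le k}\ \sum_{j\le i-d}2^{i+j}\le6C^24^k2^{-d}.$$

Choose $d$ with $9C^22^{-d}\le b/4800$, and replace all vectors by their images under $\Pi$. The linear relations (11) persist. By (13), $\Phi_n(z)\ge0$ at all the points considered in Step 2. Since the coefficients are nonnegative, (12) gives $\|x_n\|\ge2^{n-3}$.

*Step 4: the function.* Define

$$\varphi(z)=\frac{\|z\|^2}{2m},\qquad\ell_n(z)=\varphi(z_n)+\langle v_n,z-z_n\rangle,\qquad f=\max\Big\{\varphi,\ \sup_n\ell_n\Big\}.$$

Then $\varphi-\ell_n=\Phi_n/m$. So $f=\varphi$ at $0$, at every $q_n$, and at every $z_n$. It follows that $f$ is proper, lower semicontinuous and convex, with unique minimizer $0$, and that

$$v_n\in\partial f(z_n),\qquad q_n/m\in\partial f(q_n).$$

By (11), $J_1x_n=z_n$ and $J_\rho(x_n-\gamma v_n)=q_n$. Thus $\{x_n\}$ is generated by (1). □

We now deduce (A) and (B).

**Corollary 7.** *Consider the weights $b_n\equiv0$ with any $\rho>0$, or the class of all weights satisfying* (ii) *with $\rho\le1$. Then $\gamma$ is admissible if and only if*

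$$\gamma\le1+\sqrt{1+\rho^2}.$$

*For subdifferentials, $\gamma$ is admissible if $\gamma<2+\rho$ and is not admissible if $\gamma>2+\rho$.*

*Proof.* Condition (ii) implies $\limsup b_n<1$. Take $\sigma=\rho$ in Theorem 4. In both situations $\kappa=0$, so $\Theta=\rho^2-\gamma(\gamma-2)$. The conditions $\Theta\ge0$ and $\Theta>-2\rho$ give the two ranges. For the converse statements, apply Theorem 5 with $b=0$ in the first situation and with a small $b>0$ in the second. □

**Corollary 8.** *Let $\rho\ge1$.*

(a) *Every $\gamma\le1+\sqrt{2\rho}$ is admissible for all weights with $\limsup b_n<1$. For subdifferentials, so is every $\gamma<1+2\sqrt\rho$.*

(b) *Let $b_n\equiv b\in(0,1/2]$ and $\Gamma=\min\{\rho,\sqrt{\rho/b}\}$. Every $\gamma\le\Gamma/2$ is admissible. No $\gamma>32\Gamma$ is admissible, even for subdifferentials in finite dimension.*

*In particular, for the class of all weights satisfying* (ii), *the supremum of the admissible steps lies between $1+\sqrt{2\rho}$ and $32\sqrt{2\rho}$.*

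*Proof.* (a) Take $\sigma=1$ in Theorem 4. Then $\Theta=2\rho-(\gamma-1)^2$.

(b) Take $\sigma=\frac12\min\{\rho,1/b\}$. Then $\kappa\le1/4$, $2\rho\sigma=\Gamma^2$ and $\sigma\le\Gamma/2$. For $\gamma\le\Gamma/2$, (3) gives

$$\Theta\ge\left(\tfrac34-\tfrac14-\tfrac13\right)\Gamma^2>0.$$

Now let $\gamma>32\Gamma$. If $\gamma>\rho+4$, Theorem 5(b) applies. Otherwise $\Gamma=\sqrt{\rho/b}$ and $\rho+4>32\sqrt{2\rho}$, which forces $\rho>200$. Then $\max\{\rho,\gamma\}\le1.02\rho$ and $b\gamma^2>1024\rho$. So (9) holds, and Theorem 6 applies with $a_n=1/(n+1)$.

The last assertion follows from (a) and from (b) with $b=1/2$. □

## 4. Numerical Results

The values in this section are computed from the formulas above; no simulation is involved. Table 1 lists upper ends of the admissible ranges, to be compared with the bound $1$ in [6] and the bound $2$ for unrelated resolvents.

**Table 1:** Step size bounds from Corollaries 7 and 8(a). Starred entries are sufficient bounds, and all others are exact thresholds, rounded to three decimals.

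| $\rho$ | $b_n\equiv0$, general $M$ | $b_n\equiv0$, $M=\partial f$ | All weights (ii), general $M$ | All weights (ii), $M=\partial f$ |
|---|---|---|---|---|
| 0.5 | 2.118 | 2.5 | 2.118 | 2.5 |
| 1 | 2.414 | 3 | 2.414 | 3 |
| 4 | 5.123 | 6 | 3.828* | 5* |
| 100 | 101.005 | 102 | 15.142* | 21* |

**Example 9.** Let $M$ be the normal cone operator of $[0,\infty)\subset\mathbb R$. Take $\rho=100$, $\gamma=15$ and $b_n=1/2$. The bracket in (1) maps $-1$ to $(1-b_n)\gamma-1=6.5$, so it multiplies the distance to the solution $0$ by $6.5$. It is therefore not quasi-nonexpansive. Nevertheless, Corollary 8(a) shows that these parameters give strong convergence under (i) for every maximal monotone operator with a zero.

**Example 10.** Take $\rho=10^6$, $\gamma=5\times10^4$ and $a_n=1/(n+1)$. With $b_n=0$, the algorithm converges for every $M$ with a zero, by Corollary 7. The same is true with $b_n=10^{-4}$, by Corollary 8(b). With $b_n=1/2$, we have $b\gamma^2=1.25\times10^9$, so (9) holds. By Theorem 6, the iterates then grow at least like $2^n$ on some convex minimization problem in finite dimension.
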